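\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\VCG}{\mathrm{VCG}}

\begin{document}

\title{The second-best welfare loss in large markets\\ with several goods and multidimensional types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a market for finitely many indivisible goods in which each agent has a fixed finite menu of net trades and a multidimensional private type. Complementarities are allowed. Types are independent, with positive Lipschitz densities on polytopes, and valuations are affine in the type. At the competitive prices every option, including no trade, is assumed to be strictly preferred by some types. When the market is replicated $n$ times, we show that the least expected welfare loss among Bayesian incentive compatible, interim individually rational mechanisms with no expected deficit is $D^2/(2Rn)+O(n^{-3/2}\ln^5n)$, for explicit constants $D$ and $R$. Up to this error, the optimum is attained by a Vickrey--Clarke--Groves mechanism with fees computed from the type distributions by a Ramsey rule. Under an additional non-vanishing condition, it is attained by a dominant strategy, interim individually rational mechanism that never runs a deficit.
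\end{abstract}

\section{Introduction and main results}

When traders know their own values and costs, efficient exchange typically needs a subsidy, as Myerson and Satterthwaite~\cite{ms83} showed. A market that pays for itself must therefore give up some of the gains from trade. How much must be given up, and by which rules, is the \emph{second-best problem} of mechanism design.

For one good and agents who trade a single unit, the answer in large markets is well understood. Rates of convergence to efficiency were obtained by Gresik and Satterthwaite~\cite{gs89}, McAfee~\cite{mcafee92} and Rustichini, Satterthwaite and Williams~\cite{rsw94}, and worst-case lower bounds by Satterthwaite and Williams~\cite{sw02}. The closest predecessor of the present paper is Tatur~\cite{tatur05}. He found the limit of the second-best loss multiplied by the market size, and showed that a double auction with a fixed transaction fee attains it. Muir and Borovkov~\cite{mb16} proved that the quantity traded and welfare are jointly asymptotically normal. They observed that their analysis covers the second-best mechanism, which is efficient with respect to transformed (virtual) values and costs.

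This description of the second best is lost once a trader has private values for two goods, or for two units of one good. Optimal mechanisms for multidimensional types may involve lotteries and infinite menus, and are known only in special cases even for a single agent (see Rochet and Chon\'e~\cite{rc98} and Daskalakis, Deckelbaum and Tzamos~\cite{ddt17}). For two-sided markets with such types there are impossibility theorems (Delacr\'etaz et al.~\cite{dlmw19}) and proofs that particular mechanisms are asymptotically efficient (Cripps and Swinkels~\cite{cs06}, Yoon~\cite{yoon08}, Segal-Halevi, Hassidim and Aumann~\cite{sha16}). Recently, Bergemann et al.~\cite{bcwwx26} obtained a guarantee of one half of the first-best gains from trade in multidimensional markets. These results do not identify the second-best loss or a mechanism that attains it.

In this paper we do both, to leading order and with a bound on the error, for large markets with fixed finite menus that satisfy the assumptions {\bf(A1)} and {\bf(A2)} below. The number of goods and the dimension of the types are arbitrary but fixed. Agents may buy and sell at the same time, and no substitutes condition is imposed, so the finite market need not have a competitive equilibrium. We find that neither lotteries nor the relaxation from dominant strategy to Bayesian incentive compatibility has any value at leading order. It is enough to charge a fee for each option, and the optimal fees solve a system of linear equations.

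The rest of this section describes the model and states the main results. Section~2 compares fee schedules and works out examples. Section~3 contains the proofs.

There are $d$ goods and finitely many classes of agents. Class $k$ has $\lambda_kn$ members, where the $\lambda_k$ are fixed positive integers and $n\to\infty$. Its members have a finite set $\cO_k$ of \emph{options}, and $\cO$ denotes the disjoint union of these sets. Option $a\in\cO_k$ consists of a net purchase $x_a\in\mathbb Z^d$ and is worth
\[
 v_a(\theta)=w_a\cdot\theta+w_a^0
\]
to an agent of type $\theta\in\Theta_k\subset\R^{m_k}$. Each class has a \emph{null option}, for which $x_a=0$ and $v_a\equiv0$. For instance, the type may be the list of the agent's values for all non-null options, or the list of item values of an additive agent. Utility is value minus payment. Without loss of generality, the vectors $x_a$ span $\R^d$. They generate a lattice $\Lambda$, and $X$ is the matrix with columns $x_a$, $a\in\cO$.

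\medskip
{\bf(A1)} {\em The types $\theta_i$ of the agents are independent. In class $k$ they have a density $f_k$ that is positive and Lipschitz on $\Theta_k$, a compact convex polytope with non-empty interior.}
\medskip

Let $\mu_k(d\theta):=\lambda_kf_k(\theta)\,d\theta$. For option prices $P\in\R^{\cO}$ and $a\in\cO_k$, let $q_a(P)$ be the $\mu_k$-mass of the types for which $a$ maximises $v_b(\theta)-P_b$ over $b\in\cO_k$.

\medskip
{\bf(A2)} {\em There is a price vector $p\in\R^d$ such that, at the option prices $P^*:=X^\top p$, every option (including each null option) is the unique best choice of some type, and $q:=q(P^*)$ clears the market: $Xq=0$.}
\medskip

For one good and single-unit traders, {\bf(A2)} says that the competitive price is interior to the supports of both values and costs, as it is in~\cite{mb16}.

An allocation $(a_i)$ of options to agents is \emph{feasible} if $\sum_ix_{a_i}=0$. (Free disposal and options that nobody wants are treated in Remark~\ref{rem:disposal}.) Its welfare is $W=\sum_iv_{a_i}(\theta_i)$, and $K_a$ is the number of agents who receive option $a$. We write $W^*$ and $K_a^*$ for these quantities in an efficient allocation.

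A mechanism maps reported types to a feasible allocation and integrable payments, possibly at random. Its revenue $S$ is the sum of the payments. We call it \emph{admissible} if truthful reporting is a Bayes--Nash equilibrium and gives every type a non-negative interim expected utility. By the revelation principle, this covers every equilibrium of every trading game with voluntary participation. The object of interest is the second-best loss at a revenue target $s\in\R$,
\[
 \Delta_n(s):=\inf\{\E(W^*-W):\ \text{the mechanism is admissible and }\E S\ge s\}.
\]

A \emph{fee vector} is a vector $t\in\R^{\cO}$ that vanishes on the null options. For $z\in\Lambda$, put
\[
 W(t,z):=\max\Big\{\sum_i\big(v_{a_i}(\theta_i)-t_{a_i}/n\big):\ \sum_ix_{a_i}=z\Big\},
\]
with $\max\varnothing=-\infty$, and let $W_{-i}(t,z)$ be the same maximum without agent $i$. When $W_{-i}(t,z)$ is finite, as it always is for $z=0$, set
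\begin{equation}\label{eq:menu}
 P^i_a(t,z):=t_a/n+W_{-i}(t,z)-W_{-i}(t,z-x_a).
\end{equation}
These prices do not depend on $\theta_i$, and an allocation attaining $W(t,z)$ gives agent $i$ a best option at these prices. The mechanism $\VCG(t)$ selects an allocation $(a_i)$ attaining $W(t,0)$ and charges agent $i$ the amount $P^i_{a_i}(t,0)$. It is the Vickrey--Clarke--Groves mechanism with a fee $t_a/n$ on option $a$, an affine maximiser in the sense of Roberts~\cite{roberts79}. It is deterministic and truthful in dominant strategies. Since the null option is free, it is also ex post individually rational.

Some further notation is needed. For $a\in\cO_k$, let $T_a\subset\Theta_k$ be the polytope of types for which $a$ is a best option at $P^*$. For distinct $a,b\in\cO_k$, define the switching rate
\[
 \sigma_{ab}:=\frac{\lambda_k}{|w_a-w_b|}\int_{T_a\cap T_b}f_k\,d\mathcal H^{m_k-1},
\]
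where $\mathcal H^{m_k-1}$ is surface measure (counting measure if $m_k=1$). Note that $w_a\ne w_b$ by~{\bf(A2)}. Define symmetric matrices $A$ and $L$ by
\[
 (At)_a:=\sum_{b\in\cO_k\setminus\{a\}}\sigma_{ab}(t_a-t_b)\quad(a\in\cO_k),\qquad L:=XAX^\top .
\]
Thus $-A$ is the Jacobian of the demand for options, and $-L$ is that of the excess demand for goods. The polytopes $T_a$ have non-empty interiors and tile the convex set $\Theta_k$, so the graph on $\cO_k$ with edges $\{\sigma_{ab}>0\}$ is connected. Hence $L$ is positive definite, and there is a unique fee vector $\tau$ with
\begin{equation}\label{eq:ramsey}
 (A\tau)_a=q_a\quad\text{for every non-null option }a.
\end{equation}
This is Ramsey's rule~\cite{ramsey27}: small fees proportional to $\tau$ reduce the demand for all non-null options in the same proportion. Finally, let
\[
 D:=\frac12\sum_{a\in\cO}q_a\,x_a^\top L^{-1}x_a>0,\qquad
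 R:=q\cdot\tau=\tau^\top A\tau>0,\qquad \eps:=\frac{\ln^5n}{\sqrt n}.
\]
We will see that $D$ is the limiting expected deficit of the efficient mechanism $\VCG(0)$.

\begin{theorem}\label{thm:1}
Assume {\bf(A1)} and {\bf(A2)}, fix $s\in\R$ and put $\kappa:=(D+s)_+/R$.

\smallskip
{\rm(i)} As $n\to\infty$,
\[
 n\,\Delta_n(s)=\frac{(D+s)_+^2}{2R}+O(\eps).
\]

{\rm(ii)} There are numbers $\kappa_n=\kappa+O(\eps)$ such that, for all large $n$, the mechanism $\VCG(\kappa_n\tau)$ has $\E S\ge s$ and expected loss $\Delta_n(s)+O(\eps/n)$.

\smallskip
{\rm(iii)} Every sequence of admissible mechanisms with $\E S\ge s$ and expected loss $\Delta_n(s)+o(1/n)$ satisfies
\[
 \E K_a^*-\E K_a\to\kappa q_a\quad\text{for every non-null option }a.
\]
\end{theorem}

Here $\Delta_n(s)$ is the loss in the whole market, whose welfare is of order $n$ and fluctuates on the scale $\sqrt n$. A normal approximation is therefore far too coarse to detect it, and the proof rests on two other ideas.

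The first evaluates the fee mechanisms without solving the underlying integer program. Conditioning one agent to have a clear favourite option shifts the supply available to the others by a lattice vector, yet hardly changes the distribution of the market. This forces the expected response of the prices \eqref{eq:menu} to be linear in the bundle, and market clearing then identifies it.

The second gives the lower bound. It is known that incentive constraints yield virtual values through a flow on the type space (see~\cite{rc98,ddt17} and Cai, Devanur and Weinberg~\cite{cdw16}), but a tight flow is rarely available. We construct one whose flux across each face $T_a\cap T_b$ matches the fee difference $\tau_a-\tau_b$. Equation \eqref{eq:ramsey} is exactly the conservation law that such a flow must satisfy.

\begin{remark}
Since $D>0$, efficient trade without a subsidy is impossible in all sufficiently large markets satisfying {\bf(A1)} and {\bf(A2)}, whatever the complementarities. Also, $\Delta_n(0)$ does not change if one requires $S=0$ at every type profile, because with independent types the budget can be balanced ex post without altering interim payments (B\"orgers and Norman~\cite{bn09}).
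\end{remark}

That way of balancing the budget does not preserve dominant strategies. Our second result keeps them and still excludes deficits at every profile, under one more assumption.

\medskip
{\bf(A3)} {\em The characteristic functions $\varphi_k(\zeta):=\lambda_k^{-1}\sum_{a\in\cO_k}q_ae^{\mathrm i\zeta\cdot x_a}$ of the classes' competitive trades have no common zero $\zeta\in\R^d$.}
\medskip

This holds whenever some class chooses one of its options with probability greater than $1/2$. In the one-good model with single-unit buyers and sellers, it fails only if the competitive price is the median of both the values and the costs.

\begin{theorem}\label{thm:2}
Assume {\bf(A1)}--{\bf(A3)} and fix $s\in\R$. For all large $n$ there is a deterministic, interim individually rational mechanism that is truthful in dominant strategies, has $S\ge s$ at every type profile, and has expected loss $\Delta_n(s)+O(\eps/n)$.
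\end{theorem}

The mechanism adds rebates that do not depend on the recipient's report, a device used by Bailey~\cite{bailey97} and Guo and Conitzer~\cite{gc09}. In related work on one good, Le, H\"am\"al\"ainen and Barilla~\cite{lhb26} study how far the deficit of an efficient truthful mechanism can be compressed towards its mean.

\begin{remark}
The mechanisms in both theorems depend on the type distributions. The one in Theorem~\ref{thm:2} need not be ex post individually rational. We do not know whether {\bf(A3)} can be dropped, and we do not claim that the rate $\eps$ is optimal.
\end{remark}

\section{Applications and extensions}

The following result allows any two fee schedules to be compared. Put
\[
 J:=A-AX^\top L^{-1}XA,\quad\text{so that}\quad
 t^\top Jt=\min_{\beta\in\R^d}(t+X^\top\beta)^\top A(t+X^\top\beta).
\]

\begin{proposition}\label{prop}
Assume {\bf(A1)} and {\bf(A2)}. Uniformly over bounded sets of fee vectors $t$, the mechanism $\VCG(t)$ satisfies
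\[
 \E S=q\cdot t-D+O(\eps),\qquad n\,\E(W^*-W)=\tfrac12t^\top Jt+O(\eps).
\]
\end{proposition}

Since $XA\tau=Xq=0$, we have $J\tau=A\tau$, and so $q\cdot t=\tau^\top Jt$. The Cauchy--Schwarz inequality gives $t^\top Jt\ge(q\cdot t)^2/R$, with equality only when $t$ is a multiple of $\tau$ plus a vector $X^\top\beta$. Adding $X^\top\beta$ changes neither the allocation nor the payments, so the optimal fee schedule is essentially unique. We take $s=0$ in the examples.

\medskip
\emph{One good.} Let $Q$ be the competitive quantity per replica, and let $\alpha$ and $\beta$ be the absolute slopes of demand and supply of single-unit traders. Then $D=Q/(\alpha+\beta)$ and $R=Q^2(\alpha^{-1}+\beta^{-1})$, so
\[
 n\Delta_n(0)\to\frac{\alpha\beta}{2(\alpha+\beta)^3}.
\]
This is the case treated by Tatur~\cite{tatur05}. For $n$ buyers and $n$ sellers with uniform types on $[0,1]$, the limit is $1/16$.

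\medskip
\emph{Differentiated goods.} Suppose there is one class of buyers, each wanting one unit of any one good, and one class of sellers, each able to produce one unit of any one good. Let $Q\in\R^d$ be the vector of competitive quantities, and let $-A_B$ and $A_S$ be the Jacobians of demand and supply. Then
\[
 n\Delta_n(0)\to\frac{\big(\sum_jQ_j[(A_B+A_S)^{-1}]_{jj}\big)^2}{2\,Q^\top(A_B^{-1}+A_S^{-1})Q},
\]
and it suffices to charge one transaction fee per good, proportional to $(A_B^{-1}+A_S^{-1})Q$. For two goods, $n$ agents on each side and types uniform on $[0,1]^2$, one has $Q_1=Q_2=3/8$, and $A_B=A_S$ has diagonal entries $1$ and off-diagonal entries $-1/2$. Hence $D=1/2$, $R=9/8$ and the limit is $1/9$.

\medskip
\emph{Multi-unit traders.} Suppose each of $n$ buyers and $n$ sellers can trade up to $m$ units of one good, with marginal values or costs given by an ordered sample of $m$ uniform variables on $[0,1]$. As noted in~\cite{mb16}, the efficient outcome is then that of a market of single-unit traders. The second best is not. Let $B$ have the binomial distribution with parameters $(m,1/2)$. The switching rate between $j-1$ and $j$ units is $\sigma_j=m\binom{m-1}{j-1}2^{1-m}$, and
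\[
 L=2m,\quad D=\frac{m+1}8,\quad \tau_j-\tau_{j-1}=\frac{\mathbf P(B\ge j)}{\sigma_j},\quad
 R=2\sum_{j=1}^m\frac{\mathbf P(B\ge j)^2}{\sigma_j}.
\]
By Proposition~\ref{prop}, a constant fee per unit that balances the budget has loss constant $D^2/m$. For $m=2$ this is $9/128$, against the optimal $9/160$. In general the ratio of the two constants is $2R/m\ge(1-2^{-m})^22^{m+1}/m^2$. Thus the fixed transaction fee, which is optimal for single-unit traders, misses the optimum by a factor exponential in~$m$.

\section{Proofs of the main results}

Throughout, $n$ is large and
\[
 \ell:=\ln^2n,\qquad\delta:=(\ell/n)^{1/2},\qquad r:=\ell^2/n,\qquad\text{so that}\quad\eps=\ell^2\delta=nr\delta .
\]
Fee vectors range over a fixed bounded set. The positive constants $c$ and $C$, and those implied by $O(\cdot)$, may depend on this set and on the model, but not on $n$ or the realised types. A quantity is \emph{negligible} if it is $O(n^Ce^{-c\ell})$, and hence smaller than any negative power of $n$. For each option $a$ we fix a closed ball $B_a$ in the interior of $T_a$.

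We begin with the geometry of demand. For distinct $a,b\in\cO_k$, let $H_{ab}$ be the hyperplane on which $v_a-P_a^*=v_b-P_b^*$. It contains no facet of $\Theta_k$, since otherwise one of $a,b$ would never be strictly better than the other. It also differs from $H_{aa'}$ and $H_{ba'}$ for every third option $a'$. Indeed, if three affine functions agree on a hyperplane, then one of them lies between the other two everywhere, contrary to {\bf(A2)}.

Call a point \emph{exceptional} for $(a,b)$ if it lies within $C_0\delta$ of one of these other hyperplanes $H_{aa'}$, $H_{ba'}$, or of the hyperplane of a facet of $\Theta_k$. The constant $C_0$ will be taken as large as each application requires. Each of these hyperplanes is either transversal to $H_{ab}$ or at a positive distance from it. Therefore, for a slab of width $\eta=O(\delta)$ that is parallel to $H_{ab}$ and within $O(\delta)$ of it,
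\begin{equation}\label{eq:slab}
 \text{the exceptional points of the slab in a fixed bounded set have volume }O(\eta\delta).
\end{equation}

\begin{lemma}\label{lem:demand}
Let $P=P^*+O(\delta)$. If $P_b$ is lowered by $\eta=O(\delta)$, the types that switch from $a$ to $b$ have $\mu_k$-mass $\eta(\sigma_{ab}+O(\delta))$. Consequently, for $P'=P^*+O(\delta)$,
\[
 q(P')-q(P)=-A(P'-P)+O(\delta|P'-P|).
\]
\end{lemma}

\begin{proof}
Up to a null set, the switching types lie in the slab $0<v_a-P_a-v_b+P_b<\eta$, which has width $\eta/|w_a-w_b|$. A non-exceptional point of this slab is a switching type if and only if its projection on $H_{ab}$ lies in $T_a\cap T_b$. The projection moves it by $O(\delta)$, so the first claim follows from \eqref{eq:slab} and the Lipschitz property of $f_k$. The second follows by changing one price at a time.
\end{proof}

Write $\omega$ for the profile of types and $\omega_{-i}$ for the profile without agent $i$. Call a profile of either kind \emph{regular} if, for every class $k$ and every intersection $B$ of at most $2|\cO|$ open or closed half-spaces,
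\begin{equation}\label{eq:regular}
 \big|\#\{i\text{ in class }k:\theta_i\in B\}-n\mu_k(B)\big|\le\big(n\ell\mu_k(B)\big)^{1/2}+\ell .
\end{equation}
We use the Vapnik--Chervonenkis inequality for relative deviations (see~\cite[Theorem~5.1]{bbl05}). For the empirical measure $\nu_N$ of $N$ independent observations with law $\nu$, and a family of sets with shatter coefficient $\mathcal S$, it states that
\[
 \mathbf P\Big(|\nu_N(B)-\nu(B)|>\eta\sqrt{\nu_N(B)\vee\nu(B)}\ \text{ for some }B\Big)\le8\,\mathcal S(2N)\,e^{-N\eta^2/4}.
\]
For our family, $\mathcal S$ grows polynomially. Take $N=\lambda_kn$ and $\eta=\frac18(\ell/N)^{1/2}$. It follows that, outside an event of negligible probability, $\omega$ and all the $\omega_{-i}$ satisfy \eqref{eq:regular} even with its right-hand side halved.

The next lemma says that a regular market nearly has a competitive equilibrium. Repairing an allocation by means of nearly indifferent agents is an idea familiar from random knapsack problems (see Dyer and Frieze~\cite{df89}).

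\begin{lemma}\label{lem:price}
For every regular profile there is a vector $\pi=p+O(\delta)$ such that, for all fee vectors $t$ under consideration and all $z\in\Lambda$ with $|z|\le3\ell$,
\begin{equation}\label{eq:gap}
 0\le\sum_iu_i+\pi\cdot z-W(t,z)\le C_1r,\qquad u_i:=\max_a\big(v_a(\theta_i)-t_a/n-\pi\cdot x_a\big).
\end{equation}
The same holds, with the same $\pi$, after any one agent is deleted.
\end{lemma}

\begin{proof}
Consider the convex function $\Psi(\pi):=\sum_i\max_a(v_a(\theta_i)-\pi\cdot x_a)$ on the ball $|\pi-p|\le C_2\delta$. Its subgradients are the negatives of convex combinations of aggregate demands $\sum_ix_{a_i}$, where each $a_i$ is a maximiser. By \eqref{eq:regular} and Lemma~\ref{lem:demand}, every aggregate demand equals $-nL(\pi-p)+O(n\delta)$, where for large $n$ the implied constant does not depend on $C_2$. If $C_2$ is large, $\Psi$ therefore decreases as one moves from a boundary point towards $p$. So it has an interior minimiser $\pi$, at which $0$ is a convex combination of aggregate demands.

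By \eqref{eq:regular}, only $O(\ell)$ agents are within $O(1/n)$ of indifference between two options at the prices $X^\top\pi$. Hence every aggregate demand at $\pi$ is $O(\ell)$, and this remains true after the fees $t/n$ are introduced and an agent is deleted.

Give each agent an option attaining $u_i$. The resulting total differs from $z$ by an element of $\Lambda$ of length $O(\ell)$. The vectors $x_b-x_a$ with $\sigma_{ab}>0$ generate $\Lambda$, because each class has a connected graph containing a null option. So the discrepancy is a sum of at most $C_3\ell$ such vectors.

For each such pair $(a,b)$, consider the types that strictly prefer $a$ to all other options and lose less than $C_4\ell/n$ by taking $b$. By Lemma~\ref{lem:demand}, their mass is $(\sigma_{ab}+o(1))C_4\ell/n$. If $C_4$ is large, \eqref{eq:regular} shows that more than $C_3\ell+1$ agents have such types. We can thus remove the discrepancy by switching distinct agents, at a total cost of at most $C_3C_4r$. This proves the upper bound in \eqref{eq:gap}. The lower bound is immediate from the definition of~$u_i$.
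\end{proof}

It follows that if $\omega$ or $\omega_{-i}$ is regular, and $\pi$ is the corresponding vector, then
\begin{equation}\label{eq:near}
 P^i(t,z)=X^\top\pi+O(r)=P^*+O(\delta),\qquad z\in\Lambda,\quad|z|\le2\ell .
\end{equation}

Let $K(t,z)$ be the vector of option counts in an allocation attaining $W(t,z)$, or $0$ if there is none. For $y,y'\in\Lambda$, define
\[
 \Gamma_{t,z}(\omega;y,y'):=n\big[W(t,z+y')-W(t,z+y'-y)-W(0,y')+W(0,y'-y)\big]
\]
if $\omega$ is regular, and let it be $0$ otherwise. The same definition applies to $\omega_{-i}$. For bounded $y,y',z$, Lemma~\ref{lem:price} gives $\Gamma_{t,z}=O(\ell^2)$.

We will use the following fact twice. If a function $g$, which may depend on $n$, satisfies $g(y+y')=g(y)+g(y')+O(\eps)$ on each bounded subset of $\Lambda$, then on each bounded subset it is within $O(\eps)$ of a linear function. This is seen by expanding $y$ in a basis of $\Lambda$.

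\begin{lemma}\label{lem:response}
Put $\beta:=-L^{-1}(XAt+z)$. For bounded $y,z\in\Lambda$,
\[
 \E\Gamma_{t,z}(\omega;y,0)=\beta\cdot y+O(\eps),\qquad
 \E K(t,z)-\E K(0,0)=-A(t+X^\top\beta)+O(\eps).
\]
\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_{t,z}$, let $a\in\cO_k$, and let $i$ belong to class $k$. Since $\Gamma$ is symmetric in the members of this class, its covariance with $\mathbf 1\{\theta_i\in B_a\}$ equals its covariance with the fraction of the class whose types lie in $B_a$. This is $O(\ell^2n^{-1/2})$ by the Cauchy--Schwarz inequality. Conditioning on $\theta_i\in B_a$ therefore changes $\E\Gamma$ by $O(\eps)$.

If $\theta_i\in B_a$ and $\omega_{-i}$ is regular, then by \eqref{eq:near} agent $i$ receives $a$ in all four maximisations that define $\Gamma$, and her value and fee cancel. Hence, for bounded $y$ and $y'$,
\begin{equation}\label{eq:shift}
 \E\Gamma(\omega;y,y')=\E\Gamma(\omega_{-i};y,y'-x_a)+O(\eps).
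\end{equation}
Taking $a$ to be the null option shows that deleting an agent changes the expectation by $O(\eps)$. Using this in \eqref{eq:shift} for general $a$ shows that shifting $y'$ by $x_a$, and hence by any bounded element of $\Lambda$, also changes it by $O(\eps)$. Now
\[
 \Gamma(\omega;y+y',0)=\Gamma(\omega;y,0)+\Gamma(\omega;y',-y).
\]
So $y\mapsto\E\Gamma(\omega;y,0)$ is additive up to $O(\eps)$, and it equals $\beta_n\cdot y+O(\eps)$ for some $\beta_n\in\R^d$.

Given a regular $\omega_{-i}$, agent $i$ receives option $a$ with probability $q_a(P^i(t,z))/\lambda_k$. Moreover,
\[
 n\big(P^i_b(t,z)-P^i_b(0,0)\big)=t_b+\Gamma(\omega_{-i};x_b,0)=O(\ell^2).
\]
Summing over the class and applying Lemma~\ref{lem:demand} and \eqref{eq:near}, we obtain
\[
 \E K(t,z)-\E K(0,0)=-A(t+X^\top\beta_n)+O(\eps).
\]
On regular profiles, $XK(t,z)=z$ and $XK(0,0)=0$. Multiplying by $X$ thus gives $z=-XAt-L\beta_n+O(\eps)$, that is, $\beta_n=\beta+O(\eps)$.
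\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
With $z=0$, Lemma~\ref{lem:response} reads
\begin{equation}\label{eq:counts}
 \E K(t,0)-\E K(0,0)=-Jt+O(\eps).
\end{equation}
The function $W(\cdot,0)$ is a maximum of finitely many affine functions, and $-K(t,0)/n$ is a subgradient at $t$. Integrating \eqref{eq:counts} along a segment gives, for bounded fee vectors $h$,
\begin{equation}\label{eq:taylor}
 n\,\E\big[W(t+h,0)-W(t,0)\big]=-h\cdot\E K(t,0)+\tfrac12h^\top Jh+O(\eps).
\end{equation}
The welfare of $\VCG(t)$ is $W(t,0)+t\cdot K(t,0)/n$, so the choice $h=-t$ proves the formula for the loss.

To find the revenue, let $\omega$ be regular. Call an agent \emph{firm} if, at the prices $X^\top\pi$, one of her options beats all the others by more than $Cr$. If $C$ is large, \eqref{eq:near} shows that a firm agent $i$ receives that option, say $a$, for all $|z|\le2\ell$. Thus
\begin{equation}\label{eq:firm}
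 W(t,z)=v_a(\theta_i)-t_a/n+W_{-i}(t,z-x_a),\qquad|z|\le2\ell,
\end{equation}
and in $\VCG(t)$ she pays $t_a/n+W(t,x_a)-W(t,0)$. By \eqref{eq:regular}, all but $O(\ell^2)$ agents are firm, and $nq_a+O(n\delta)$ firm agents receive option~$a$.

Subtract $\pi\cdot x_{a_i}$ from each agent's payment. This leaves the total unchanged and, by \eqref{eq:near}, makes each term $O(r)$. Using $Xq=0$, we conclude that
\begin{equation}\label{eq:S}
 S=G(\omega;0)+O(\eps),\qquad
 G(\omega;z):=q\cdot t+n\sum_aq_a\big[W(t,z+x_a)-W(t,z)\big].
\end{equation}
We set $G=0$ on irregular profiles. At every profile $S=O(n^2)$, so irregular profiles make a negligible contribution to $\E S$.

Let $g(y):=n\,\E[(W(t,y)-W(t,0))\mathbf 1\{\omega\text{ is regular}\}]$. For bounded $y,z\in\Lambda$, Lemma~\ref{lem:response} gives
\[
 g(z+y)-g(z)-g(y)=\E\Gamma_{t,0}(\omega;-y,0)-\E\Gamma_{t,z}(\omega;-y,0)=-y^\top L^{-1}z+O(\eps).
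\]
So $g(y)+\frac12y^\top L^{-1}y$ is within $O(\eps)$ of a linear function. Since $Xq=0$, it follows that $\sum_aq_ag(x_a)=-D+O(\eps)$. Taking expectations in \eqref{eq:S} completes the proof.
\end{proof}

We now construct the flow needed for the lower bound. The corresponding virtual values are $v_a(\theta)-w_a\cdot\xi(\theta)$.

\begin{lemma}\label{lem:flow}
For each class $k$ there is a bounded measurable function $\xi:\Theta_k\to\R^{m_k}$ with the following properties.

\smallskip
{\rm(a)} Let $U$ be a Lipschitz function on $\Theta_k$ and let $\bar U$ be its average over the ball $B_a$ of the null option. If $\theta$ has density $f_k$, then
\[
 \E U(\theta)=\bar U+\E[\nabla U(\theta)\cdot\xi(\theta)].
\]

{\rm(b)} If distinct options $a$ and $b$ are both within $O(\delta)$ of being best for $\theta$ at the prices $P^*$, and $\theta$ is not exceptional for $(a,b)$, then
\[
 (w_a-w_b)\cdot\xi(\theta)=\tau_a-\tau_b+O(\delta).
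\]
\end{lemma}

\begin{proof}
We drop the index $k$. On $T_a$ consider the signed measure
\[
 \nu_a:=\mu|_{T_a}-\sum_{b\ne a}\frac{(\tau_a-\tau_b)\lambda f}{|w_a-w_b|}\,\mathcal H^{m-1}|_{T_a\cap T_b}.
\]
The surface terms cancel in pairs, so $\sum_a\nu_a=\mu$. The total mass of $\nu_a$ is $q_a-(A\tau)_a$. By \eqref{eq:ramsey}, this is $0$ for non-null $a$, and hence it is $\lambda$ for the null option.

We move $\nu_a$ along straight lines to a point $o\in B_a$ and then average over $o$, as in Bogovskii's solution of the divergence equation~\cite{bog79}. For $\theta\in T_a\setminus\{o\}$, let $\theta^*=o+\varrho(\theta-o)$, with $\varrho\ge1$, be the point at which the ray from $o$ through $\theta$ leaves $T_a$. If it leaves through the facet $T_a\cap T_b$, put
\begin{equation}\label{eq:flow}
 j_o(\theta):=\lambda(\theta-o)\left[\int_1^\varrho u^{m-1}f\big(o+u(\theta-o)\big)\,du
 +\frac{\varrho^m(\tau_a-\tau_b)f(\theta^*)}{(w_a-w_b)\cdot(\theta^*-o)}\right].
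\end{equation}
If it leaves through a facet of $\Theta$, omit the second term. Rays that leave through several facets at once form a null set, and for them any one of the facets may be used. Then
\begin{equation}\label{eq:radial}
 \int\big(U-U(o)\big)\,d\nu_a=\int_{T_a}\nabla U(\theta)\cdot j_o(\theta)\,d\theta .
\end{equation}
For smooth $U$, this follows by writing
\[
 U(\theta')-U(o)=\int_0^1\nabla U\big(o+u(\theta'-o)\big)\cdot(\theta'-o)\,du
\]
and substituting $\theta=o+u(\theta'-o)$. In the volume term $d\theta=u^m\,d\theta'$. In the term for $T_a\cap T_b$,
\[
 d\theta=u^{m-1}\,\frac{(w_a-w_b)\cdot(o-\theta')}{|w_a-w_b|}\,du\,d\mathcal H^{m-1}(\theta').
\]

The denominator in \eqref{eq:flow} is bounded away from zero, and $\varrho|\theta-o|\le\operatorname{diam}\Theta$. Hence $|j_o(\theta)|\le C|\theta-o|^{1-m}$, which is integrable in each variable. In particular, \eqref{eq:radial} extends to Lipschitz $U$ by mollification. Define $\xi$ on $T_a$ as the average of $j_o/(\lambda f)$ over $o\in B_a$. Then $\xi$ is bounded. Averaging \eqref{eq:radial} over $o$ and summing over $a$ proves~(a).

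In the setting of (b), with $C_0$ large, no third option is best for $\theta$. By symmetry we may suppose that $\xi(\theta)$ is defined through $T_a$. The advantage of $a$ over $b$ is an affine function that is at least $c$ at $o$ and is $O(\delta)$ at $\theta$. So the ray reaches $H_{ab}$ within distance $O(\delta)$ of $\theta$. As $\theta$ is not exceptional, it meets no other bounding hyperplane of $T_a$ on the way. Thus $\theta^*\in T_a\cap T_b$ and $\varrho=1+O(\delta)$. Now \eqref{eq:flow} gives
\[
 (w_a-w_b)\cdot j_o(\theta)=\lambda f(\theta)(\tau_a-\tau_b)+O(\delta)
\]
uniformly in $o$, which proves~(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Take $\kappa_n:=\kappa+C\eps$ with $C$ large. Since $q\cdot\tau=\tau^\top J\tau=R$, Proposition~\ref{prop} shows that $\VCG(\kappa_n\tau)$ has $\E S\ge s$ and expected loss $(\kappa^2R/2+O(\eps))/n$. To prove (i) and (ii), it remains to establish the matching lower bound. This is trivial if $\kappa=0$, so suppose for now that $\kappa>0$.

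Put $t:=\kappa\tau$, and let $(a_i)$, $W$ and $S$ refer to $\VCG(t)$, so that $\E S=s+O(\eps)$. Let $(b_i)$, $W'$, $K'$ and $S'$ refer to an arbitrary admissible mechanism with $\E S'\ge s$, run on the same types. Define
\[
 Z:=W(t,0)-\sum_i\big(v_{b_i}(\theta_i)-t_{b_i}/n\big)\ge0,\qquad Y:=\sum_i(\tau_{a_i}-\tau_{b_i}).
\]
The expected welfare gain of this mechanism over $\VCG(t)$ is
\begin{equation}\label{eq:gain}
 V:=\E(W'-W)=-\E Z-\frac\kappa n\,\E Y .
\end{equation}
We must show that $V\le O(\eps/n)$.

By incentive compatibility, the interim utility $U_i$ of agent $i$ is convex and Lipschitz, with $\nabla U_i(\theta_i)=\E[w_{b_i}\mid\theta_i]$ almost everywhere. Individual rationality gives $\bar U_i\ge0$. So Lemma~\ref{lem:flow}(a) yields
\[
 \E S'=\E W'-\sum_i\E U_i(\theta_i)\le\E W'-\E\sum_iw_{b_i}\cdot\xi(\theta_i).
\]
For $\VCG(t)$ the corresponding relation is an equality up to a negligible error. Indeed, by \eqref{eq:near}, a type in the ball of the null option has utility zero whenever $\omega_{-i}$ is regular. Subtracting the two relations, we get
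\begin{equation}\label{eq:budget}
 -\E Y\le V+\E\sum_i|e_i|+O(\eps),\qquad
 e_i:=(w_{a_i}-w_{b_i})\cdot\xi(\theta_i)-(\tau_{a_i}-\tau_{b_i}).
\end{equation}
The $e_i$ are bounded and vanish when $a_i=b_i$. We claim that
\begin{equation}\label{eq:error}
 \E\sum_i|e_i|\le\frac Cr\,\E Z+O(\eps).
\end{equation}

It suffices to consider regular $\omega$. With $\pi$ and $u_i$ as in Lemma~\ref{lem:price}, define the regret
\[
 \rho_i(b):=u_i-\big(v_b(\theta_i)-t_b/n-\pi\cdot x_b\big)\ge0 .
\]
Both allocations are feasible, so \eqref{eq:gap} gives
\begin{equation}\label{eq:regret}
 \sum_i\rho_i(a_i)\le C_1r,\qquad Z\ge\sum_i\rho_i(b_i)-C_1r .
\end{equation}
If $M\ge1$ agents have $\rho_i(b_i)>2C_1r$, then $Z\ge(2M-1)C_1r\ge MC_1r$. These agents therefore contribute at most $CZ/r$ to $\sum_i|e_i|$.

Consider any other agent with $a:=a_i\ne b:=b_i$. Both options have regret $O(r)$, so both are within $O(\delta)$ of being best at $P^*$. By Lemma~\ref{lem:flow}(b), $|e_i|=O(\delta)$ unless $\theta_i$ is exceptional for $(a,b)$. Write $P^i=P^i(t,0)$. By \eqref{eq:near}, the event
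\[
 I_{ab}:=\big\{|P^i-P^*|\le C\delta,\ \ |v_a(\theta_i)-P_a^i-v_b(\theta_i)+P^i_b|\le Cr\big\}
\]
occurs. The contribution of such an agent is thus at most
\[
 C\sum_{a\ne b}\mathbf 1_{I_{ab}}\big(\delta+\mathbf 1\{\theta_i\text{ is exceptional for }(a,b)\}\big).
\]
Since $P^i$ is independent of $\theta_i$, we may condition on it, and $I_{ab}$ then confines $\theta_i$ to a fixed slab of width $O(r)$. By \eqref{eq:slab}, the last display has expectation $O(r\delta)$. Summing over the agents proves \eqref{eq:error}.

Substitute \eqref{eq:budget} and \eqref{eq:error} into \eqref{eq:gain}. As $nr=\ell^2\to\infty$, for large $n$ we obtain
\begin{equation}\label{eq:final}
 \Big(1-\frac\kappa n\Big)V+\frac12\,\E Z\le O(\eps/n).
\end{equation}
The constants do not depend on the mechanism. Since $Z\ge0$, this proves (i) and~(ii).

For a sequence of mechanisms as in (iii), we have $V=o(1/n)$. Hence $n\,\E Z\to0$, by \eqref{eq:final} if $\kappa>0$ and by \eqref{eq:gain} if $\kappa=0$. For any fee vector $h$ with $|h|\le1$, feasibility of $(b_i)$ gives
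\[
 W(t,0)-Z-h\cdot K'/n\le W(t+h,0).
\]
Taking expectations and using \eqref{eq:taylor}, we find that
\[
 h\cdot\big(\E K(t,0)-\E K'\big)\le n\,\E Z+C|h|^2+O(\eps).
\]
Let $h$ equal $\pm\eta$ at a non-null option $a$ and zero elsewhere. Letting $n\to\infty$ and then $\eta\downarrow0$ shows that $\E K_a(t,0)-\E K'_a\to0$. Finally, by \eqref{eq:counts},
\[
 \E K_a^*-\E K_a(t,0)\to\kappa(J\tau)_a=\kappa q_a .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
We show that the revenue of $\VCG(t)$ is nearly a sum of terms each of which ignores one agent's report.

By {\bf(A3)}, the functions $\psi_k:=\overline{\varphi_k}/\sum_j|\varphi_j|^2$ are real-analytic on the torus dual to $\Lambda$, and $\psi_k(-\zeta)=\overline{\psi_k(\zeta)}$. Hence $\psi_k(\zeta)=\sum_{z\in\Lambda}\gamma_k(z)e^{\mathrm i\zeta\cdot z}$ with real, exponentially decaying coefficients. The identity $\sum_k\varphi_k\psi_k=1$ says that
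\begin{equation}\label{eq:inverse}
 \sum_k\sum_{a\in\cO_k}\frac{q_a}{\lambda_k}\,\gamma_k(y-x_a)=\mathbf 1\{y=0\},\qquad y\in\Lambda .
\end{equation}

Let $\chi_i=0$ if $\omega_{-i}$ satisfies \eqref{eq:regular} with the right-hand side halved, and let $\chi_i=1$ otherwise. With $G$ as in \eqref{eq:S}, define for agent $i$ of class $k$
\[
 h_i:=\frac1{\lambda_kn}\sum_{z\in\Lambda,\ |z|\le\ell}\gamma_k(z)\,G(\omega_{-i};z),\qquad \tilde h_i:=h_i-n^2\chi_i .
\]
Both quantities depend only on $\omega_{-i}$. By Lemma~\ref{lem:price} and $Xq=0$, we have $G=O(\ell^2)$ for $|z|\le2\ell$. Hence $h_i=O(\ell^2/n)$ at every profile.

Suppose first that $\chi_j=0$ for some $j$. Then $\omega$ and all the $\omega_{-i}$ are regular. For a firm agent $i$ with option $a$, \eqref{eq:firm} gives $G(\omega_{-i};z)=G(\omega;z+x_a)$ for $|z|\le\ell$. Counting the firm agents as before, and then using \eqref{eq:inverse} and \eqref{eq:S}, we get
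\begin{align*}
 \sum_ih_i&=\sum_k\sum_{a\in\cO_k}\frac{q_a}{\lambda_k}\sum_{|z|\le\ell}\gamma_k(z)\,G(\omega;z+x_a)+O(\eps)\\
 &=G(\omega;0)+O(\eps)=S+O(\eps).
\end{align*}
Here the omitted coefficients $\gamma_k(z)$, $|z|>\ell$, have a negligible absolute sum. If instead all the $\chi_i$ equal one, then $n^2\sum_i\chi_i\ge n^3$ exceeds $|S|+\sum_i|h_i|$. Thus
\[
 S-\sum_i\tilde h_i\ge-C\eps\quad\text{at every profile}.
\]
Since $\mathbf P(\chi_i=1)$ is negligible, we also have $\sum_i\E\tilde h_i=\E S+O(\eps)$.

Now run $\VCG(t)$ and pay agent $i$ the additional amount $\tilde h_i-\E\tilde h_i$. This amount does not depend on her report and has mean zero given her type. Dominant strategies, interim utilities and the allocation are therefore unchanged. At every profile the net revenue is at least $\E S-O(\eps)=q\cdot t-D-O(\eps)$. For $t=(\kappa+C\eps)\tau$ with $C$ large, this is at least $s$. The expected loss is $\Delta_n(s)+O(\eps/n)$ by Proposition~\ref{prop} and Theorem~\ref{thm:1}(i).
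\end{proof}

\begin{remark}\label{rem:disposal}
The results remain true, with the same $D$ and $R$, if the menus contain further options that are strictly suboptimal for every type at the prices $p$; these options carry no fee. They also remain true under free disposal, $\sum_ix_{a_i}\le0$, provided all coordinates of $p$ are positive. Indeed, an allocation that uses such an option or discards a unit falls short of $\sum_iu_i+\pi\cdot z$ by at least a positive constant. So on regular profiles the maximisers in Lemma~\ref{lem:price} are unchanged. In the lower bound, \eqref{eq:regret} still holds, and agents who receive one of the further options are among the $M$ agents with large regret.
\end{remark}

\end{document}
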